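# THE RANDOM WALK OF CONTRASTIVE DIVERGENCE ALGORITHM IN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

With a constant learning rate, the iterates of the Contrastive Divergence (CD) algorithm form a Markov chain that ends in a random walk near the true parameter $\theta_\star$. Jiang, Wu, Jin and Wong bounded the range of this walk in terms of the Fisher information and the spectral gap of the sampler. This paper asks for the law of the walk, and whether a slow sampler or an ill-conditioned model really makes it wider. For finite exponential families with integer-valued statistics and reversible samplers, we find that neither does. Let $\tau$ be the learning rate divided by the batch size. Below a sharp learning rate threshold, the unprojected chain is positive recurrent for every number of MCMC steps. Its stationary law has Gaussian tails and is close to an explicit Gaussian, whose covariance is nearly $\tau I_d$ for mini-batches and small learning rates. The constants in these bounds involve neither a spectral gap nor the Fisher information. For mini-batches, the large deviation rate function is exactly $\|\theta-\theta_\star\|^2/2$, even along sequences of models and samplers that degenerate arbitrarily fast. The main tool is a Foster–Lyapunov function built on the hyperplane arrangement of the sampler's moves.

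## 1. Introduction.

1.1. *Exponential Family and Contrastive Divergence.* Let

$$p_\theta(x)=c(x)e^{\theta^T\phi(x)-\Lambda(\theta)},\qquad x\in\mathcal X,\quad\theta\in\mathbb R^d,$$

and let $k_\theta$ be an MCMC kernel for $p_\theta$. One iteration of Hinton's CD-$m$ algorithm [1] runs $b$ independent chains for $m$ steps, from states $X_j$ to states $X_j^{(m)}$, and sets

$$\theta^+=\theta+\tau\sum_{j=1}^bD_j,\qquad D_j=\phi(X_j)-\phi(X_j^{(m)}),\qquad \tau=\frac\eta b. \tag{1.1}$$

We condition throughout on a sample $x_1,\dots,x_n$ with empirical distribution $\hat p$. In the *full-batch* scheme, $b=n$ and $X_j=x_j$. In the *mini-batch* scheme, the $X_j$ are new independent draws from $\hat p$ at each iteration. The *online* scheme uses fresh data, and we treat it as the mini-batch scheme with $\hat p=p_{\theta_\star}$.

1.2. *The Random Walk Phase.* Jiang, Wu, Jin and Wong [2] study the full-batch chain, projected onto a compact set. They describe a "quick move" towards the Maximum Likelihood Estimate (MLE), followed by a "random walk" around it. Their proof is a drift inequality for half the squared distance to the MLE.

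Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Fisher information over the compact set, and let $1-\alpha$ be the spectral gap. Condition (2.5) of [2] requires $\alpha^m$ to be small relative to $\lambda_{\min}$, and it forces $\eta<2\lambda_{\min}/\lambda_{\max}^2$. The bound on the range of the walk blows up as that condition approaches equality.

We ask whether this dependence is real. What is the stationary law of (1.1), and how much does it retain of the model and the sampler?

1.3. *Theoretical Studies on Contrastive Divergence.* The time average of the iterates is shown in [2] to be consistent at essentially the rate $n^{-1/3}$. Glaser, Huang and Gretton [3] obtain $n^{-1/2}$ online and $(\log n/n)^{1/2}$ offline. They too take $m$ large enough for the curvature of the likelihood to dominate the MCMC bias. Neither paper identifies the stationary law. Natzuka [4] studies the noise of CD-1 in Restricted Boltzmann Machines through a diffusion approximation near the onset of learning.

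Gaussian limits for stochastic approximation with a constant step are classical [5]. See [6] for the Markov chain viewpoint, [7, 8] for recent quantitative approximations, and [9] for large deviations. It is known that the linearized stationary covariance is isotropic when the noise covariance is proportional to the Hessian [10]. To our knowledge, the available error bounds depend on a contraction rate or a strong convexity constant of the mean update. Our contribution is to remove this dependence for CD, and to show that the Gaussian exponent remains exact far beyond the range of linearization.

Several ingredients are borrowed. Identity (3.2) is a form of the exchange fluctuation theorem of Jarzynski and Wójcik [11], which Salazar [12] derived for Gibbs sampling in Boltzmann machines. Lemma 3.5 rests on a known bound for weighted least squares [13, 14]. Our use of a hierarchy of subspaces is in the spirit of Meshulam's theorem on products of projections [15]. Subsection 3.5 uses standard techniques for convex Hamilton–Jacobi equations, as in [16].

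1.4. *Organization of Paper.* Section 2 states three theorems, on the range, the shape and the tails of the walk. Section 3 proves them. Section 4 treats a Boltzmann machine, shows that the threshold is sharp, and shows that integrality cannot be replaced by boundedness. Section 5 discusses consequences and limitations.

## 2. Main Result.

We make four assumptions.

(B1) $\mathcal X$ is finite, $c>0$, and $\phi$ takes values in $\mathbb Z^d$.

This covers fully-visible Boltzmann machines and random graph models with subgraph counts.

(B2) Each $k_\theta$ is reversible with respect to $p_\theta$, and $k_\theta(x,x)>0$ for all $x$.

(B3) $k_\theta^m(x,y)\le e^{L\|\theta-\theta'\|}k_{\theta'}^m(x,y)$ for all $x,y,\theta,\theta'$.

Suppose one MCMC step changes $\phi$ by at most $R_1$ in norm. A random-scan Gibbs sampler then satisfies (B3) with $L=mR_1$, since the gradient of a log conditional probability is $\phi$ minus its conditional mean. A Metropolis–Hastings sampler whose fixed proposal stays put with probability at least $\epsilon$ satisfies it with $L=mR_1/\epsilon$.

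DEFINITION 2.1 (moves). *The set of moves is*
$$S=\{\phi(x)-\phi(y):k_\theta^m(x,y)>0\}\setminus\{0\}.$$

By (B2) and (B3), $S$ is symmetric and does not depend on $\theta$.

(B4) $S$ spans $\mathbb R^d$, and $\|\Delta\|\le R$ for all $\Delta\in S$.

Note that $R\ge1$. We assume no lower bound on the probability of any move, and $k_\theta$ need not be irreducible. The data enter our bounds through

$$\delta=\max_x\log\frac{\hat p(x)}{p_{\theta_\star}(x)}-\min_x\log\frac{\hat p(x)}{p_{\theta_\star}(x)}.$$

Online, $\delta=0$. For an i.i.d. sample from a fixed $p_{\theta_\star}$, we have $\delta=\mathcal O_p(n^{-1/2})$.

THEOREM 2.1 (range). *Assume (B1)–(B4) and $\delta<\infty$. Fix $0<\eta_0<4/R^2$ and $0<\kappa<1-\eta_0R^2/4$, and let $0<\eta\le\eta_0$. In each scheme, the chain (1.1) is irreducible and positive recurrent on $\theta_0+\tau\mathcal L$, where $\mathcal L$ is the lattice generated by $S$. Its stationary law $\pi$ satisfies*

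$$\log\mathbb E_\pi\exp\left(\frac{\kappa\|\theta-\theta_\star\|^2}{2\tau}\right)\le C\left(1+\frac{\delta^2}{\tau}+L^2\tau\right), \tag{2.1}$$

*where $C$ depends only on $d,R,\eta_0,\kappa$.*

In particular, the time average converges almost surely to $\mathbb E_\pi\theta$, and

$$\mathbb E_\pi\|\theta-\theta_\star\|^2\le C(\tau+\delta^2+L^2\tau^2).$$

To describe the shape of $\pi$, let $X\sim p_{\theta_\star}$, $X^{(m)}\sim k^m_{\theta_\star}(X,\cdot)$ and $D=\phi(X)-\phi(X^{(m)})$. Define

$$g(x)=\mathbb E[D\mid X=x],\qquad A=\tfrac12\mathbb EDD^T,\qquad B=\mathbb Eg(X)g(X)^T.$$

By (B4), $0\prec A\preceq(R^2/2)I_d$. Put $Q=2A$ in the mini-batch scheme and $Q=2A-B$ in the full-batch scheme, and let

$$\tilde\theta=\theta_\star+A^{-1}\sum_x\hat p(x)g(x),\qquad J=I_d-\eta A,\qquad \Gamma=\eta\sum_{t\ge0}J^tQJ^t.$$

THEOREM 2.2 (shape). *Assume (B1)–(B4), $\eta\le\eta_0<4/R^2$ and $(L+R)^2(\tau+\delta^2)\le1$. If the first three derivatives of $h\in C^3(\mathbb R^d)$ have operator norm at most $1$, then*

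$$\left|\mathbb E_\pi h\left(\frac{\theta-\tilde\theta}{\sqrt\tau}\right)-\mathbb Eh(\mathcal N(0,\Gamma))\right|\le C(L+R)\frac{\tau+\delta^2}{\sqrt\tau}, \tag{2.2}$$

*where $C$ depends only on $d,R,\eta_0$. In the mini-batch scheme, $\Gamma$ equals $\Gamma_0=(I_d-\eta A/2)^{-1}$, and*

$$I_d\preceq\Gamma_0\preceq(1-\eta R^2/4)^{-1}I_d.$$

*In the full-batch scheme $\Gamma\preceq\Gamma_0$, and also $\Gamma\succeq\Gamma_0/2$ if $k^m_{\theta_\star}$ has nonnegative spectrum.*

The spectrum is nonnegative for random-scan Gibbs samplers, for kernels that hold with probability at least $1/2$, and for even $m$. For the full-batch chain with a fixed model and fixed $\eta$, the error in (2.2) is $\mathcal O_p(n^{-1/2})$.

The last theorem concerns a sequence of instances of the algorithm. The model, $\theta_\star$, the sampler, $m$, the data, $b$, $\eta$ and $\theta_0$ may all vary along the sequence.

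THEOREM 2.3 (tails). *Consider mini-batch or online instances satisfying (B1)–(B4) with common $d,R,L$, such that $\eta\to0$ and $\delta\to0$. The stationary laws of $\theta-\theta_\star$ satisfy the large deviation principle with speed $1/\tau$ and rate function $\|u\|^2/2$. In particular, for every nonempty open ball $O$,*

$$\tau\log\pi(\theta-\theta_\star\in O)\longrightarrow-\inf_{u\in O}\|u\|^2/2.$$

Thus half the squared distance, which serves in [2] as a convenient Lyapunov function, is the exact cost of an excursion of the mini-batch walk.

## 3. Proof.

A quadratic Lyapunov function does not yield these uniform bounds, because the noise of frequent moves can hide the restoring drift of rare ones. We instead treat each subspace on its own time scale. Subsections 3.1–3.3 carry this out and prove Theorem 2.1. Subsections 3.4 and 3.5 use that theorem to prove the other two. Throughout, $u=\theta-\theta_\star$, and $\Pi_E$ denotes orthogonal projection onto a subspace $E$.

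3.1. *Conditioning on the Data Sample.* For $\Delta\in S$, let

$$r_\theta(\Delta)=\sum_{\phi(x)-\phi(y)=\Delta}\hat p(x)k^m_\theta(x,y).$$

When $\delta<\infty$, this is positive and its logarithm is $L$-Lipschitz in $\theta$. Let $r^\circ_\theta$ be the same sum with $p_{\theta_\star}$ in place of $\hat p$, and let $r_\star=r^\circ_{\theta_\star}$.

Given $\theta$, the $D_j$ are independent and $b^{-1}\sum_j\mathbb P_\theta(D_j=\Delta)=r_\theta(\Delta)$. The inequality of arithmetic and geometric means gives, for $p\in\mathbb R^d$,

$$\mathbb E_\theta e^{p^T\sum_jD_j}\le(1+\psi_\theta(p))^b,\qquad\psi_\theta(p)=\sum_{\Delta\in S}r_\theta(\Delta)(e^{p^T\Delta}-1). \tag{3.1}$$

Define

$$s_\Delta=\log\frac{r_\theta(-\Delta)}{r_\theta(\Delta)},\qquad H(s,a)=\frac{\cosh(a-s/2)}{\cosh(s/2)}.$$

LEMMA 3.1. *For every $\Delta\in S$,*

$$r^\circ_\theta(-\Delta)=e^{u^T\Delta}r^\circ_\theta(\Delta),\qquad|s_\Delta-u^T\Delta|\le\delta. \tag{3.2}$$

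*Moreover,*

$$\psi_\theta(p)=\sum_{\Delta\in S}r_\theta(\Delta)\left[H(s_\Delta,p^T\Delta)-1\right]. \tag{3.3}$$

PROOF. Reversibility gives

$$p_{\theta_\star}(y)k_\theta^m(y,x)=p_{\theta_\star}(x)k_\theta^m(x,y)e^{u^T(\phi(x)-\phi(y))}.$$

Summing proves the identity in (3.2). The inequality follows because $r_\theta/r_\theta^\circ$ lies between the minimum and the maximum of $\hat p/p_{\theta_\star}$. For (3.3), pair $\Delta$ with $-\Delta$, and use $H(-s,-a)=H(s,a)$ together with

$$r_\theta(\Delta)e^a+r_\theta(-\Delta)e^{-a}=[r_\theta(\Delta)+r_\theta(-\Delta)]H(s_\Delta,a).\qquad\square$$

LEMMA 3.2. *Let $0<\kappa<1$ and $\xi=a-\kappa s$.*

(i) *We have $\log H(s,a)\le\xi^2/[8\kappa(1-\kappa)]$.*

(ii) *If $|\xi|\le(1-\kappa)|a|/2$, then $H(s,a)\le1-(1-\kappa)\min(a^2,1)/16$.*

PROOF. The function $f=\log H(s,\cdot)$ satisfies $0\le f''\le1$, $f(0)=f(s)=0$ and $f'(0)=-f'(s)$. By convexity and Taylor's formula, in which the linear terms cancel,

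$$f(a)\le(1-\kappa)f\left(\frac{\xi}{2(1-\kappa)}\right)+\kappa f\left(s+\frac\xi{2\kappa}\right)\le\frac{\xi^2}{8(1-\kappa)}+\frac{\xi^2}{8\kappa}.$$

For (ii), we may assume $a>0$. Then $\kappa s\ge(1+\kappa)a/2$, so $s-a\ge(1-\kappa)a/2$. Hence

$$1-H(s,a)=\frac{(1-e^{-a})(1-e^{-(s-a)})}{1+e^{-s}}\ge\frac{1-\kappa}4(1-e^{-a})^2.$$

Finally, $1-e^{-a}\ge\min(a,1)/2$. □

3.2. *Drift along a Flat.* In this subsection and the next, constants depend only on $d,R,\eta_0,\kappa$. Put

$$M=1+\delta^2/\tau+L^2\tau,\qquad\sigma=\sqrt{\kappa\tau},\qquad z=\sqrt{\kappa/\tau}\,u.$$

Then $z^+=z+\sigma\sum_jD_j$, and our goal is $\mathbb E_\pi e^{\|z\|^2/2}\le e^{CM}$.

DEFINITION 3.1 (flat). *A flat is an intersection of hyperplanes $\Delta^\perp$ with $\Delta\in S$. The empty intersection $\mathbb R^d$ is included. For a flat $E$, let $S_E=\{\Delta\in S:\Pi_E\Delta\ne0\}$.*

By (B4), $\{0\}$ is a flat, and $S_E$ is nonempty for every other flat. For $E\neq\{0\}$, define

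$$\rho_E(z)=\sum_{\Delta\in S_E}r_\theta(\Delta)\in(0,1],\qquad\theta=\theta_\star+\sqrt{\tau/\kappa}\,z.$$

This is the rate of moves that are visible in $E$. Its logarithm is $\sqrt{M/\kappa}$-Lipschitz in $z$. For $w\in E$, set

$$G_E(z,w)=e^{-\|w-z\|^2/2}\,\frac{(1+\psi_\theta(\sigma w))^b-1}{\eta\,\rho_E(w)},$$

where $\theta$ corresponds to $z$.

LEMMA 3.3. *Let $K_0=2R/(1-\kappa)$. There are constants $c_1,C_1,C_2>0$ with the following properties.*

(i) *For every $r\ge0$,*
$$\int_{\{w\in E:\|w-z\|\ge r\}}\max(G_E(z,w),0)\,dw\le e^{C_1M-c_1r^2}.$$

(ii) *If $w\in E$ and $|w^T\Delta|\ge K_0(\|w-z\|+\sqrt M)$ for all $\Delta\in S_E$, then*
$$G_E(z,w)\le-e^{-C_2(\|w-z\|^2+M)}.$$

PROOF. Write $y=\|w-z\|$. For $p=\sigma w$, only moves in $S_E$ contribute to (3.3). Since $\sigma z=\kappa u$, (3.2) gives

$$|\sigma w^T\Delta-\kappa s_\Delta|\le\sigma Ry+\kappa\delta\le\sigma R(y+\sqrt M). \tag{3.4}$$

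By Lemma 3.2(i),

$$\psi_\theta(\sigma w)\le\rho_E(z)(e^x-1),\qquad x=\frac{\tau R^2(y+\sqrt M)^2}{8(1-\kappa)}.$$

Let $\beta=\eta_0R^2/[4(1-\kappa)]$. The hypothesis on $\kappa$ says exactly that $\beta<1$. Convexity, first in $\rho_E(z)\in[0,1]$ and then in $\eta\in[0,\eta_0]$, yields

$$(1+\psi_\theta(\sigma w))^b-1\le\rho_E(z)(e^{bx}-1)\le\rho_E(z)\frac\eta{\eta_0}e^{\beta(y+\sqrt M)^2/2}.$$

Also $\rho_E(z)/\rho_E(w)\le e^{y\sqrt{M/\kappa}}$. Therefore $G_E\le e^{CM-2c_1y^2}$ with $c_1=(1-\beta)/8$. Integration proves (i).

Under the hypothesis of (ii), (3.4) shows that Lemma 3.2(ii) applies to each $\Delta\in S_E$, with $|a|\ge2\sigma$. Since $\sigma^2<4$, we have $\min(a^2,1)\ge\sigma^2/4$. Thus

$$\psi_\theta(\sigma w)\le-\kappa(1-\kappa)\tau\rho_E(z)/64.$$

Using $1+\psi\le e^\psi$, and $e^{-t}-1\le-t/2$ on $[0,1]$, we obtain

$$G_E(z,w)\le-\frac{\kappa(1-\kappa)}{128}e^{-y^2/2-y\sqrt{M/\kappa}}.$$

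This proves (ii). □

3.3. *Foster–Lyapunov Drift Criterion.* For given $d$ and $R$ there are only finitely many possible sets $S$. Hence there are $N$ and $\omega>0$, depending only on $d$ and $R$, such that the number of flats is at most $N$ and $\|\Pi_E\Delta\|\ge\omega$ whenever $\Delta\in S_E$.

Start with $\ell_0=\gamma_{-1}=0$, and define successively, for $i=0,\dots,d-1$,

$$\begin{aligned}
\gamma_i&=\gamma_{i-1}+C_1+\log(N+1)+C_2[(\ell_i+d)^2+1],\\
\ell_i'&=\ell_i+d+\sqrt{(\gamma_i+C_1)/c_1},\\
\ell_{i+1}&=\ell_i'+K_0(\ell_i'+1)/\omega.
\end{aligned}$$

Our Lyapunov function is the following sum over nonzero flats:

$$F(z)=\sum_{E\ne\{0\}}e^{\gamma_{\operatorname{codim}E}M}\int_E\frac{e^{w^Tz-\|w\|^2/2}}{\eta\,\rho_E(w)}\,dw.$$

It is finite because $1/\rho_E$ grows at most exponentially. Although $F$ can be enormous when some moves are rare, the following bound on its drift does not involve their probabilities.

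LEMMA 3.4. *For all $z$,*

$$\mathbb E_\theta F(z^+)-F(z)\le-e^{\|z\|^2/2}+e^{CM}\,\mathbb I(\|z\|\le\ell_d\sqrt M).$$

PROOF. By (3.1), the left side is at most $e^{\|z\|^2/2}\Sigma(z)$, where

$$\Sigma(z)=\sum_{E\ne\{0\}}e^{\gamma_{\operatorname{codim}E}M}\int_EG_E(z,w)\,dw.$$

Lemma 3.3(i) gives $\Sigma(z)\le Ne^{(\gamma_{d-1}+C_1)M}$ for every $z$. It therefore suffices to prove $\Sigma(z)\le-1$ when $\|z\|>\ell_d\sqrt M$.

Let $l$ be the largest integer such that some flat $E_0$ of codimension $l$ lies within distance $\ell_l\sqrt M$ of $z$. The flat $\mathbb R^d$ qualifies and $\{0\}$ does not, so $0\le l<d$. We bound the positive contribution of a flat $E$ of codimension $i$.

If $i<l$, it is at most $e^{(\gamma_{l-1}+C_1)M}$, by Lemma 3.3(i).

If $l\le i<d$, take $w\in E$ with $\|w-z\|\le\ell_i'\sqrt M$, and take $\Delta\in S_E$. The flat $E\cap\Delta^\perp$ has codimension $i+1>l$, so its distance from $z$ exceeds $\ell_{i+1}\sqrt M$. Consequently,

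$$|w^T\Delta|=\|\Pi_E\Delta\|\operatorname{dist}(w,E\cap\Delta^\perp)\ge\omega(\ell_{i+1}-\ell_i')\sqrt M\ge K_0(\|w-z\|+\sqrt M).$$

Lemma 3.3(ii) thus applies to all these $w$. The remaining points of $E$ contribute at most $e^{(\gamma_i+C_1-c_1\ell_i'^2)M}\le1$.

Finally, consider a unit cube in $E_0$ centered at $\Pi_{E_0}z$. Its points satisfy $\|w-z\|\le(\ell_l+d)\sqrt M\le\ell_l'\sqrt M$. By Lemma 3.3(ii), it contributes at most

$$-e^{\gamma_lM-C_2[(\ell_l+d)^2+1]M}\le-(N+1)e^{(\gamma_{l-1}+C_1)M}.$$

All positive contributions together are at most $Ne^{(\gamma_{l-1}+C_1)M}$. Hence $\Sigma(z)\le-1$. □

PROOF OF THEOREM 2.1. Since $\hat p>0$ and every MCMC chain can stay put, each transition $\theta\to\theta+\tau\Delta$ with $\Delta\in S$ has positive probability. This gives irreducibility. Bounded subsets of the lattice are finite, so Lemma 3.4 and Foster's criterion [17] give positive recurrence. Summing the drift inequality along the chain yields

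$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb Ee^{\|z_s\|^2/2}\le e^{CM}.$$

Apply the ergodic theorem to truncations of $e^{\|z\|^2/2}$. Monotone convergence then gives (2.1). □

3.4. *Gaussian Approximation.* Here constants depend only on $d,R,\eta_0$. Errors in a slow direction persist for a long time, but they are also produced slowly. The next lemma balances these two effects.

LEMMA 3.5. *Let $\nu_t=\sum_{\Delta\in S}r_\star(\Delta)\|J^t\Delta\|$. Then $\eta\sum_{t\ge0}\nu_t\le C$.*

PROOF. Let $\mathbf X$ have the moves as its rows, and let $\mathbf W=\operatorname{diag}(r_\star)$, so that $2A=\mathbf X^T\mathbf W\mathbf X$. With $e_\Delta$ the coordinate vector of row $\Delta$,

$$(2A)^{-1}r_\star(\Delta)\Delta=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf We_\Delta.$$

By Cramer's rule and the Cauchy–Binet formula, this is a convex combination of the vectors $\mathbf X_I^{-1}(e_\Delta)_I$, as in [14]. Here $I$ ranges over sets of $d$ independent rows, and the weights are proportional to $\det\mathbf W_I(\det\mathbf X_I)^2$.

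Each such vector is zero or a column of $\mathbf X_I^{-1}$. Its norm is at most $R^{d-1}$, by Hadamard's inequality and $|\det\mathbf X_I|\ge1$. Hence $\|r_\star(\Delta)A^{-1}\Delta\|\le2R^{d-1}$.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $A$. Since $\eta\lambda_i\le\eta_0R^2/2<2$, we have $\eta\sum_t|1-\eta\lambda_i|^t\le C/\lambda_i$. Therefore

$$\eta\sum_t\nu_t\le C\sum_{\Delta,i}\frac{r_\star(\Delta)|v_i^T\Delta|}{\lambda_i}=C\sum_{\Delta,i}|v_i^Tr_\star(\Delta)A^{-1}\Delta|\le C.\qquad\square$$

PROOF OF THEOREM 2.2. Put $\varepsilon^2=\tau+\delta^2$ and $L'=L+R$, so that $L'\varepsilon\le1$ and $\tau M\le2\varepsilon^2$. Take $\kappa=(1-\eta_0R^2/4)/2$. Theorem 2.1 and Jensen's inequality for the power $1/M$ give $\mathbb E_\pi e^{\kappa\|u\|^2/(4\varepsilon^2)}\le C$. Thus

$$Y=(1+\|u\|/\varepsilon)^2e^{\|u\|/\varepsilon}$$

satisfies $\mathbb E_\pi Y\le C$. By (B3) and $e^{-\delta}\le\hat p/p_{\theta_\star}\le e^\delta$,

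$$|\hat p(x)k_\theta^m(x,y)-p_{\theta_\star}(x)k^m_{\theta_\star}(x,y)|\le CL'\varepsilon Y\,p_{\theta_\star}(x)k^m_{\theta_\star}(x,y). \tag{3.5}$$

The same bound holds with $p_{\theta_\star}$ in place of $\hat p$.

Let $Z=(\theta-\tilde\theta)/\sqrt\tau$ with $\theta\sim\pi$, and let $\bar g(\theta)=\sum_\Delta r_\theta(\Delta)\Delta$. Then $Z^+=JZ+\mu+\sum_j\xi_j$, where

$$\mu=\frac\eta{\sqrt\tau}[\bar g(\theta)-\bar g(\theta_\star)+Au],\qquad\xi_j=\sqrt\tau(D_j-\mathbb E_\theta D_j).$$

Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent $\mathcal N(0,\eta Q)$ vectors, independent of the chain. The functions $h_t(z)=\mathbb Eh(z+\sum_{s<t}J^s\zeta_s)$ obey the same derivative bounds as $h$. Stationarity and $\|J\|<1$ give the telescoping identity

$$\mathbb Eh(Z)-\mathbb Eh(\mathcal N(0,\Gamma))=\sum_{t\ge0}\mathbb E\left[h_t(J^tZ^+)-h_t(J^{t+1}Z+J^t\zeta)\right].$$

In the $t$-th term, condition on $\theta$. Remove $\mu$, replace the $\xi_j$ one at a time by Gaussians with the same covariances, and interpolate between the two resulting Gaussian laws. By Taylor's formula, the term is bounded in absolute value by $C$ times the expectation of

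$$\|J^t\mu\|+\Big\|J^t\Big(\sum_j\operatorname{Cov}_\theta\xi_j-\eta Q\Big)J^t\Big\|_*+\sum_j\mathbb E_\theta\|J^t\xi_j\|^3, \tag{3.6}$$

where $\|\cdot\|_*$ is the nuclear norm. We bound the three parts in turn.

*The mean.* By (3.2), $\bar g(\theta)-\bar g(\theta_\star)+Au$ equals

$$\begin{aligned}
&\frac12\sum_\Delta\left[(r_\theta^\circ-r_\star)(\Delta)(1-e^{u^T\Delta})+r_\star(\Delta)(1+u^T\Delta-e^{u^T\Delta})\right]\Delta\\
&\quad+\sum_{x,y}(\hat p-p_{\theta_\star})(x)\,(k_\theta^m-k_{\theta_\star}^m)(x,y)\,[\phi(x)-\phi(y)].
\end{aligned}$$

The coefficient of each $\Delta$ is at most $CL'(\|u\|^2+\delta\|u\|)e^{L'\|u\|}r_\star(\Delta)$ in absolute value. So the first part of (3.6) is at most $C\eta\nu_tYL'\varepsilon^2/\sqrt\tau$.

*The covariance.* We have

$$\sum_j\operatorname{Cov}_\theta\xi_j=\eta\Big[\sum_\Delta r_\theta(\Delta)\Delta\Delta^T-B_\theta\Big],\qquad B_\theta=\frac1b\sum_j(\mathbb E_\theta D_j)(\mathbb E_\theta D_j)^T.$$

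By (3.5), replacing the sum over $\Delta$ by $2A$ costs at most $C\eta\nu_tYL'\varepsilon$.

In the mini-batch scheme $B_\theta=\bar g(\theta)\bar g(\theta)^T$. Here $\|\bar g(\theta)\|\le R$, and $\bar g(\theta)=\sum_\Delta(r_\theta-r_\star)(\Delta)\Delta$ because $r_\star$ is symmetric. So dropping $B_\theta$ has a cost of the same order.

In the full-batch scheme, let $g_\theta$ be defined as $g$ is, but with the kernel $k_\theta^m$. Then

$$B_\theta-B=\sum_x\left[(\hat pg_\theta-p_{\theta_\star}g)g_\theta^T+p_{\theta_\star}g(g_\theta-g)^T\right](x).$$

Since $\|g\|,\|g_\theta\|\le R$, (3.5) again gives a cost of at most $C\eta\nu_tYL'\varepsilon$.

*The third moments.* Their sum is at most

$$8b\tau^{3/2}\sum_\Delta r_\theta(\Delta)\|J^t\Delta\|^3\le C\eta\nu_tY\sqrt\tau.$$

As $\sqrt\tau\le\varepsilon\le\varepsilon^2/\sqrt\tau$, summing over $t$ with Lemma 3.5 proves (2.2).

It remains to bound $\Gamma$. If $Q=2A$, then $\Gamma=2\eta A(I_d-J^2)^{-1}=\Gamma_0$. Let $K$ be the Markov operator of $k^m_{\theta_\star}$ on $L^2(p_{\theta_\star})$, and let $f=v^T\phi$. Then

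$$v^TAv=\langle f,(1-K)f\rangle,\qquad v^TBv=\langle f,(1-K)^2f\rangle.$$

Thus $0\preceq B\preceq2A$, and $B\preceq A$ when $K$ has nonnegative spectrum. The stated bounds follow, since $\Gamma$ is linear and monotone in $Q$. □

3.5. *Large Deviations.* We use two standard facts [18, Lemma 4.1.23 and Section 4.3].

- An exponentially tight sequence of laws on $\mathbb R^d$ has a subsequence satisfying the large deviation principle with a good rate function $W$.
- If $f$ is bounded and continuous, the laws tilted by $e^{f/\tau}$ then have rate function $W-f-\min(W-f)$.

PROOF OF THEOREM 2.3. By Theorem 2.1, $\tau\log\mathbb E_\pi e^{\kappa\|u\|^2/(2\tau)}\to0$ for every $0<\kappa<1$. So the laws of $u$ are exponentially tight, and any subsequential rate function satisfies

$$W(u)\ge\|u\|^2/2,\qquad W(0)=0.$$

It suffices to show that equality holds for every such $W$. Passing to further subsequences does not change $W$, so we may assume that $S$ is fixed. Constants in this proof may depend on the subsequence.

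Consider the following property of a flat $E$:

$$W(u)=W(\Pi_Eu)+\|u-\Pi_Eu\|^2/2\quad\text{for all }u\in\mathbb R^d. \tag{3.7}$$

It is trivial for $E=\mathbb R^d$, and for $E=\{0\}$ it is the theorem. We assume it for some $E\ne\{0\}$ and deduce it for a strictly smaller flat.

Let $\rho=\sum_{\Delta\in S_E}r_{\theta_\star}(\Delta)$. Along a subsequence, $r_{\theta_\star+u}(\Delta)/\rho$ converges locally uniformly to some $q(u,\Delta)$ for each $\Delta\in S_E$. Each $q(\cdot,\Delta)$ either vanishes identically or is positive with an $L$-Lipschitz logarithm. Let $T$ be the set of moves of the second kind. It is nonempty because $\sum_\Delta q(0,\Delta)=1$. By (3.2), $q(u,-\Delta)=e^{u^T\Delta}q(u,\Delta)$, so $T$ is symmetric.

Let $E'=E\cap T^\perp$, and let $U\neq\{0\}$ be its orthogonal complement in $E$. Define

$$\mathcal H(u,p)=\sum_{\Delta\in T}q(u,\Delta)(e^{p^T\Delta}-1)=\sum_{\Delta\in T}q(u,\Delta)[H(u^T\Delta,p^T\Delta)-1].$$

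This function is continuous, and it is convex in $p$. For $p\in E$ it depends on $p$ only through $\Pi_Up$. The second expression shows that

$$\operatorname{sign}\mathcal H(y+v,av)=\operatorname{sign}(a-1)\qquad(y\in E',\ v\in U\setminus\{0\},\ a>0). \tag{3.8}$$

If $\mathcal H(u,p)\le0$, the first expression gives $q(u,\Delta)e^{p^T\Delta}\le e^{L\|u\|}$ for all $\Delta\in T$. Hence

$$p\in U,\quad\mathcal H(u,p)\le0\quad\Longrightarrow\quad\|p\|\le C(1+\|u\|). \tag{3.9}$$

*Step 1. If $f$ is smooth on $E$ and $W-f$ attains a finite minimum over $E$ at $u_0$, then $\mathcal H(u_0,\nabla f(u_0))=0$.*

Take a smooth compactly supported cutoff $\chi$ equal to $1$ near $u_0$, and replace $f$ by $\chi\cdot(f-\|\cdot-u_0\|^2)-(1-\chi)C'$ with $C'$ large. The new $f$ is bounded, has bounded derivatives, and has the same gradient at $u_0$. Moreover, $u_0$ is now the unique minimizer of $W-f$ on $E$. Extend $f$ by composing with $\Pi_E$. By (3.7), $u_0$ is also the unique minimizer on $\mathbb R^d$.

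Let $\tilde\pi\propto e^{f/\tau}\pi$. For any bounded neighborhood $O$ of $u_0$, there is $c>0$ such that eventually

$$\int_{O^c}e^{L\|u\|}\,d\tilde\pi\le e^{-c/\tau}. \tag{3.10}$$

Inside a large ball this follows from the tilted large deviation principle. Outside the ball it follows from Theorem 2.1 and the boundedness of $f$.

Stationarity gives $\int\Phi\,d\tilde\pi=0$, where $\Phi(u)=\mathbb E_\theta e^{[f(u^+)-f(u)]/\tau}-1$. Let $n_E\le b$ count the indices $j$ with $D_j\in S_E$. Taylor's formula gives

$$\Big|\frac{f(u^+)-f(u)}\tau-\nabla f(u)^T\sum_jD_j\Big|\le C\tau n_E^2\le C\eta n_E.$$

The $D_j$ are i.i.d., so $(1+\psi_-)^b\le1+\Phi\le(1+\psi_+)^b$, where

$$\psi_\pm(u)=\sum_{\Delta\in S_E}r_\theta(\Delta)\left(e^{\nabla f(u)^T\Delta\pm C\eta}-1\right).$$

Both $\psi_\pm(u)/\rho$ converge locally uniformly to $\mathcal H(u,\nabla f(u))$. Suppose this limit is nonzero at $u_0$. Then, on a small neighborhood $O$, the function $\Phi$ eventually has constant sign and satisfies $|\Phi|\ge c'\rho$ with $c'>0$. On the other hand, for every $u$,

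$$|\Phi(u)|\le e^{Cb}\,\mathbb P_\theta(n_E\ge1)\le be^{Cb}\rho\,e^{L\|u\|}.$$

The factor $\rho$ cancels, however small it is, and (3.10) yields $c'\tilde\pi(O)\le be^{Cb-c/\tau}$. The right side tends to zero because $b=\eta/\tau$ and $\eta\to0$. This contradicts $\tilde\pi(O)\to1$.

*Step 2. For $y\in E'$ and $v\in U$, $W(y+v)\ge W(y)+\|v\|^2/2$.*

Fix $0<a<1$ and $\lambda\ge1$. The function

$$(y',v')\mapsto W(y'+v')-a\|v'\|^2/2+\lambda\|y'-y\|^2$$

is lower semicontinuous and coercive on $E'\times U$, and finite at the origin. At a minimizer $(y_\lambda,v_\lambda)$, Step 1 and (3.8) force $v_\lambda=0$. Thus

$$W(y+v)-a\|v\|^2/2\ge W(y_\lambda)+\lambda\|y_\lambda-y\|^2.$$

If the left side is finite, then $y_\lambda\to y$ as $\lambda\to\infty$. Use lower semicontinuity, and then let $a\uparrow1$.

*Step 3. The reverse inequality holds.*

We may assume $W(y)<\infty$. For $\lambda\ge1$ and $v\in U$, let

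$$W_\lambda(v)=\min_{u\in E}\left[W(u)+\lambda\|u-y-v\|^2/2\right].$$

This function is finite and semiconcave, hence locally Lipschitz. At a point of differentiability $v$, any minimizer $u$ satisfies $\nabla W_\lambda(v)=\lambda\Pi_U(y+v-u)$. Step 1 gives $\mathcal H(u,\nabla W_\lambda(v))=0$. Also,

$$\|u\|^2\le2W_\lambda(v),\qquad\|u-y-v\|^2\le2W_\lambda(v)/\lambda. \tag{3.11}$$

By (3.9), the functions $\sqrt{1+W_\lambda}$ are therefore Lipschitz uniformly in $\lambda$. As $W_\lambda(0)\le W(y)$, we get $W_\lambda(v)\le C(1+\|v\|^2)$, with $C$ depending on $y$. By lower semicontinuity, $W_\lambda\uparrow W(y+\cdot)$, and the Lipschitz bound makes this convergence locally uniform. Moreover, (3.11) shows that $\mathcal H(y+v,\nabla W_\lambda(v))\to0$ locally uniformly over points of differentiability.

Mollify $W_\lambda$ at scale $1/\lambda$. This gives smooth functions $\widetilde W_\lambda$ with the same locally uniform limit. Convexity and continuity of $\mathcal H$ give, locally uniformly,

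$$\mathcal H(y+v,\nabla\widetilde W_\lambda(v))\le o(1).$$

For $\epsilon>0$, the function $W(y+v)-\|v\|^2/2-\epsilon\|v\|^4$ is continuous and tends to $-\infty$. Take a closed ball with all its maximizers in the interior, and maximize $\widetilde W_\lambda(v)-\|v\|^2/2-\epsilon\|v\|^4$ on this ball. A subsequence of these maximizers converges to a maximizer $v_\infty$ of the limiting function. The first-order condition passes to the limit and gives

$$\mathcal H\left(y+v_\infty,(1+4\epsilon\|v_\infty\|^2)v_\infty\right)\le0.$$

By (3.8), $v_\infty=0$. Thus $W(y+v)\le W(y)+\|v\|^2/2+\epsilon\|v\|^4$ for all $v\in U$. Let $\epsilon\downarrow0$.

Steps 2 and 3, together with (3.7) for $E$, prove (3.7) for $E'$. After at most $d$ repetitions we reach $\{0\}$. □

## 4. Examples.

4.1. *Fully-visible Boltzmann Machine.* With $p$ spins in $\{-1,+1\}$, one flip changes $p$ coordinates of $\phi$ by $\pm2$. For CD-1 with the random-scan Gibbs sampler, we may take $R=L=2\sqrt p$. Theorem 2.1 therefore covers every $\eta<1/p$, for any weights and biases.

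The experiment in [2] has $p=2$, $\phi(x)=(x_1,x_2,x_1x_2)$ and $\eta=0.01$. For the unprojected full-batch chain with these settings, Theorem 2.2 gives

$$0.5\,I_3\preceq\Gamma\preceq1.03\,I_3$$

for every $\theta_\star\in\mathbb R^3$. By comparison, take $\theta_\star=(w,0,0)$. Then $\lambda_{\min}\le\cosh^{-2}w$ and $\lambda_{\max}\ge1$, so condition (2.5) of [2] fails for every $m$ once $w\ge4$. Our bounds depend on $w$ only through $\delta$, and online they do not depend on $w$ at all.

4.2. *Bernoulli Model.* This example shows that the ranges of $\kappa$ and $\eta_0$ in Theorem 2.1 cannot be enlarged. Take $\mathcal X=\{0,1\}$, $\phi(x)=x$, $c=1$ and $\theta_\star=0$. Run online CD-1 with the Metropolis sampler that proposes a flip with probability $1-\epsilon$. Then $R=1$ and $A=(1-\epsilon)/2$.

Fix $\eta<4$ and let $b\to\infty$. By Theorem 2.2,

$$\theta/\sqrt\tau\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma=[1-\eta(1-\epsilon)/4]^{-1}.$$

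Fatou's lemma gives $\liminf\mathbb E_\pi e^{\kappa\theta^2/(2\tau)}\ge(1-\kappa\Gamma)^{-1/2}$, read as $\infty$ if $\kappa\Gamma\ge1$. If $\kappa\ge1-\eta/4$, this is unbounded as $\epsilon\downarrow0$. Yet for each $\epsilon$, the right side of (2.1) tends to $C$. So (2.1) fails for these $\kappa$. Letting $\eta\uparrow4$ shows that no positive $\kappa$ works for $\eta_0=4/R^2$.

4.3. *Nearly Collinear Statistics.* Integrality in (B1) cannot be replaced by boundedness. For $0<\epsilon<1$, take $\mathcal X=\{0,1\}^2$, $c=1$, $\theta_\star=0$ and

$$\phi(x)=x_1\Delta_1+x_2\Delta_2,\qquad\Delta_1=(1,\epsilon),\quad\Delta_2=(1,-\epsilon).$$

Run online CD-1 with $b=1$. Use the Gibbs sampler that selects site $1$ with probability $a_1=(1+\tanh\theta^{(1)})/2$ and site $2$ with probability $a_2=1-a_1$. Then (B2)–(B4) hold with $R=\sqrt2$ and $L=2+\sqrt2$.

Under a stationary law with finite mean, the expected update vanishes. Hence $\mathbb E_\pi[a_i\tanh(\theta^T\Delta_i/2)]=0$ for $i=1,2$. Subtracting these two equations gives

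$$\mathbb E_\pi\left[\tanh(\theta^{(1)})\tanh(\theta^{(1)}/2)\right]\le\frac\epsilon2\mathbb E_\pi|\theta^{(2)}|.$$

The coordinate $\theta^{(1)}$ jumps by $\pm\eta$ with probability $1/2$, so $\pi(|\theta^{(1)}|\ge\eta/2)\ge1/4$. Therefore

$$\mathbb E_\pi|\theta^{(2)}|\ge\frac{\tanh(\eta/2)\tanh(\eta/4)}{2\epsilon},$$

which is unbounded as $\epsilon\downarrow0$. Ill-conditioning caused by nearly parallel moves can thus widen the walk, although ill-conditioning caused by rare moves cannot.

## 5. Discussion.

In the models considered here, the sampler affects the center of the walk and the time needed to reach it. Under the conditions of Theorem 2.2, the width about that center is set by $\eta/b$. A practitioner can therefore choose the width in advance, without estimating a spectral gap or a Fisher information.

The center is generally not the MLE $\hat\theta_n$. For a fixed model and the full-batch scheme, linear test functions in (2.2) show that the time average converges to $\tilde\theta+\mathcal O_p(1/n)$. The usual expansion of the MLE gives

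$$\tilde\theta-\hat\theta_n=\frac1n\sum_{i=1}^n\left\{A^{-1}g(x_i)-[\nabla^2\Lambda(\theta_\star)]^{-1}[\phi(x_i)-\nabla\Lambda(\theta_\star)]\right\}+\mathcal O_p(1/n).$$

Unless the summand vanishes identically, this offset has order $n^{-1/2}$ whatever $\eta$ is, while the width is at most of order $\sqrt{\eta/n}$. For small learning rates the MLE then typically lies outside the walk.

Our results have limitations. The constants grow rapidly with $d$ and $R$. For a finite sample, $\delta<\infty$ requires every state to have been observed, so on large sample spaces the theorems are informative mainly online. Theorem 2.3 does not cover the full-batch scheme. The proofs also use reversibility and finitely many moves, and we leave systematic-scan samplers and continuous models open.
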